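\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Tail Inequality for Neural Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Bernstein-type inequality for self-normalized martingales on which Bae and Lee base their analysis of \emph{neural logistic bandits}. Its radius involves the observed log-determinant of a variance-weighted design matrix and has no explicit dependence on the dimension. Earlier routes to this bound start from the inequality of Freedman or of Pinelis, and need a further argument because the log-determinant is random. We give a direct proof that needs neither ingredient. We solve the quadratic Bernstein boundary for its confidence level and check in a few lines that the exponential of the root, suitably normalized, is a supermartingale. One application of Ville's inequality then gives the full theorem, for every regularization parameter, uniformly in time, and with the constants $8$ and $4$ reduced to $\sqrt8$ and $\sqrt3$.
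\end{abstract}

\section{Introduction}

Optimistic bandit algorithms need confidence sets that remain valid when actions are chosen adaptively. For linear rewards, such sets come from the self-normalized inequality of \citet{abbasi}. In \emph{logistic bandits}, the reward variance differs greatly between actions, and \citet{faury} showed the benefit of weighting the design matrix by these variances. Their bound, however, contains the ambient dimension, which is prohibitive when the features are gradients of a wide neural network.

The main theorem of \citet[Theorem~3.1]{bae} removes the dimension while keeping the variance weights. It is the concentration result behind both of their regret bounds. Their proof expands the squared self-normalized norm by the matrix inversion lemma, bounds two sums separately by Freedman's inequality, and removes a truncation by induction. The shortest alternative that we know in the literature is to adapt the argument of \citet{martinez}. It rests on an inequality of \citet{pinelis} and produces a family of supermartingales, which must then be combined to adapt to the observed log-determinant. Table~\ref{tab:proofs} compares these approaches with ours.

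\begin{table}[ht]
\centering
\caption{Routes to a variance-weighted bound with radius of order $\sqrt{\gamma_t}$, where $\gamma_t$ is the observed log-determinant. Ville's inequality is not listed among the inputs.}
\label{tab:proofs}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Proof & Concentration input & Extra step for random $\gamma_t$\\
\midrule
\citet{bae} & Freedman, twice & not supplied (see Section~\ref{sec:main})\\
\citet{metelli} & Freedman & stitching\\
\citet{martinez}, adapted & Pinelis & stitching or mixing\\
\midrule
\textbf{This paper} & none & none needed\\
\bottomrule
\end{tabular}
\end{table}

This paper makes two contributions:
\begin{itemize}
\item We prove the theorem with a single explicit supermartingale that has no tuning parameter. Checking it takes the expansion of a square and the bound $e^w\le 1+w+w^2$. The proof involves no truncation, union bound, mixture, or differentiation of a norm.
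\item The same proof improves both constants and permits arbitrary predictable variance bounds. It also gives a radius that depends on time only through the log-determinant.
\end{itemize}

\section{Preliminaries}

\textbf{Noise model.} Fix a filtration $\{\mathcal G_t\}_{t\ge1}$ and constants $M,N,\lambda>0$, and write $\E_t=\E[\,\cdot\mid\mathcal G_t]$.

\begin{assumption}\label{ass}
For each $t\ge1$, the vector $x_t\in\mathbb R^d$ and the number $\sigma_t\ge0$ are $\mathcal G_t$-measurable, the noise $\eta_t\in\mathbb R$ is $\mathcal G_{t+1}$-measurable, and almost surely
\[
\|x_t\|\le N,\qquad |\eta_t|\le M,\qquad \E_t\eta_t=0,\qquad \E_t\eta_t^2\le\sigma_t^2 .
\]
\end{assumption}

\noindent\textbf{Logistic case.} The setting of \citet{bae} is the special case $\sigma_t^2=\dot\mu(x_t^\top\theta^*)$, where $\mu$ is the sigmoid function and $\theta^*\in\mathbb R^d$. There $R$ denotes an upper bound on $\dot\mu$, so that $\sigma_t^2\le R$.

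\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. For $t\ge0$, let
\[
s_t=\sum_{i=1}^t x_i\eta_i,\qquad
H_t=\lambda\mathbf I+\sum_{i=1}^t\sigma_i^2x_ix_i^\top,\qquad
\gamma_t=\log\frac{\det H_t}{\det\lambda\mathbf I},\qquad
b=\frac{MN}{\sqrt\lambda}.
\]

\section{Self-Normalized Tail Inequality with Improved Constants}\label{sec:main}

We state the result and then explain how its proof differs from the closest earlier arguments.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\delta\in(0,1)$, and put $\ell_t=\log(4t^2/\delta)$. With probability at least $1-\delta$, simultaneously for all $t\ge1$,
\begin{equation}\label{eq:main}
\|s_t\|_{H_t^{-1}}\le\sqrt{8\gamma_t\ell_t}+\sqrt3\,\frac{MN}{\sqrt\lambda}\,\ell_t .
\end{equation}
If $\sigma_i^2\le R$ for all $i$, then $\gamma_t$ may be replaced by $\log\det\big(\mathbf I+\frac R\lambda\sum_{i=1}^t x_ix_i^\top\big)$.
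\end{theorem}

The proof is in Section~\ref{sec:proof}. In the logistic case, enlarging $\sqrt8$ to $8$ and $\sqrt3$ to $4$ gives both inequalities of \citet[Theorem~3.1]{bae}.

\citet[Appendix~D]{bae} follow the scheme of \citet{dani} and \citet{zhou}. The form of Freedman's inequality that they quote \citep{freedman} requires deterministic bounds on the increments and on the total conditional variance. The bounds they substitute contain $\gamma_t$, which is random under adaptive sampling, so this step needs an additional argument. \citet{metelli} obtain a similar inequality by combining Freedman's inequality with stitching, that is, a union bound over a grid of scales.

\citet{martinez} avoid the matrix inversion lemma by normalizing both $s_{t-1}$ and $x_t\eta_t$ with the \emph{current} design matrix. We use the same decomposition. Their results are stated for the unweighted matrix, but their proof can be rerun with $H_t$. Pinelis' inequality for $\E\cosh\|u+\xi\|$ then gives a supermartingale for each fixed $a>0$, and hence the radius
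\[
\frac ba\Big(\log\frac2\delta+(e^a-1-a)\frac{\gamma_t}{b^2}\Big).
\]
The best $a$ depends on $\gamma_t$, so one still has to stitch or mix over $a$. Lemma~\ref{lem:super} below replaces all three stages: Pinelis' inequality, the optimization in $a$, and the stitching.

\citet[Theorem~3.1]{janz} also uses a single supermartingale, with the Bennett rate function in the exponent. When $\sigma_t^2=\E_t\eta_t^2$, Corollary~3.3 of that paper gives the radius
\[
\sqrt{\gamma_t+2\log(1/\delta)}+\frac b6\big(\gamma_t+2\log(1/\delta)\big).
\]
This can be sharper than \eqref{eq:main}. However, its second term is linear in $\gamma_t$, so it does not imply the bound of Bae and Lee for every $\lambda$. Its proof extends a second-order expansion to bounded increments by interpolating the covariance. In our supermartingale calculation, the design matrices enter only through their predictability and the order $H_t\succeq H_{t-1}\succeq\lambda\mathbf I$.

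\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $Z_t=b^{-1}\|s_t\|_{H_t^{-1}}$, and for $t\ge1$ set
\[
u_t=b^{-1}H_t^{-1/2}s_{t-1},\qquad \xi_t=b^{-1}H_t^{-1/2}x_t\eta_t,\qquad v_t=\E_t\|\xi_t\|^2 .
\]
Both $H_t$ and $u_t$ are $\mathcal G_t$-measurable, and $H_t\succeq H_{t-1}\succeq\lambda\mathbf I$. Therefore
\begin{equation}\label{eq:basic}
Z_t=\|u_t+\xi_t\|,\qquad \|u_t\|\le Z_{t-1},\qquad \|\xi_t\|\le1,\qquad \E_t\xi_t=0 .
\end{equation}
A Bernstein bound with failure probability $e^{-y}$ has the form $Z^2\le y^2+2Dy$, where $D$ measures the variance. We track the value of $y$ that makes this an equality. For $t\ge0$, define $D_t$ and $Y_t\ge0$ by
\begin{equation}\label{eq:root}
D_t=1+4\sum_{i=1}^t v_i,\qquad Z_t^2=Y_t^2+2D_tY_t .
\end{equation}

\begin{lemma}\label{lem:super}
The process $\{e^{Y_t}/D_t^{1/4}\}_{t\ge0}$ is a supermartingale with respect to $\{\mathcal G_{t+1}\}_{t\ge0}$, with initial value $1$.
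\end{lemma}

We prove the lemma in Section~\ref{sec:super}, after deducing the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $v_i\le1$, we have $D_t\le1+4t$. By Lemma~\ref{lem:super} and Ville's inequality (Lemma~\ref{lem:ville}), with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
Y_t\le\log\big(D_t^{1/4}/\delta\big)\le\ell_t\qquad\text{for all }t\ge1 .
\end{equation}
Taking determinants in $H_{t-1}=H_t-\sigma_t^2x_tx_t^\top$ and using $1-1/z\le\log z$ gives
\begin{equation}\label{eq:det}
b^2v_t\le\sigma_t^2\|x_t\|_{H_t^{-1}}^2=1-\frac{\det H_{t-1}}{\det H_t}\le\gamma_t-\gamma_{t-1}.
\end{equation}
Summing yields $b^2D_t\le b^2+4\gamma_t$. As $\ell_t\ge1$, on the event \eqref{eq:event} we obtain
\[
\|s_t\|_{H_t^{-1}}^2=b^2Y_t^2+2b^2D_tY_t\le 3b^2\ell_t^2+8\gamma_t\ell_t ,
\]
which implies \eqref{eq:main}. The last assertion holds because the determinant is monotone on positive definite matrices.
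\end{proof}

\subsection{Proof of Lemma~\ref{lem:super}}\label{sec:super}

We have $Y_0=0$ and $D_0=1$, and the process is integrable because $Y_t\le Z_t\le t$. Fix $t\ge1$, drop the index from $u_t,\xi_t,v_t$, and put
\[
y=Y_{t-1},\qquad r=y+D_t\ge1,\qquad W=\frac{u^\top\xi+\frac12\|\xi\|^2}{r}.
\]
The quantities $u,v,y,D_t,r$ are $\mathcal G_t$-measurable. By \eqref{eq:basic} and \eqref{eq:root},
\begin{equation}\label{eq:u}
\|u\|^2\le y^2+2D_{t-1}y=r^2-D_t^2-8vy .
\end{equation}
Hence $(Y_t+D_t)^2=\|u+\xi\|^2+D_t^2\le r^2+2rW-8vy$. Applying $z\le(z^2+r^2)/(2r)$ to $z=Y_t+D_t$ and subtracting $D_t$, we get
\begin{equation}\label{eq:step}
Y_t\le y+W-\frac{4vy}{r}.
\end{equation}

The negative term in \eqref{eq:step} pays for the variance of $W$. Indeed, \eqref{eq:u} shows that $\|u\|\le r$ and $\|u\|^2\le2ry$. Thus $|W|\le(\|u\|+\frac12)\|\xi\|/r\le\frac32$, and
\[
\E_tW=\frac v{2r},\qquad
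\E_tW^2\le\frac{(2\|u\|^2+\frac12)\,v}{r^2}\le\frac{4vy}r+\frac v{2r}.
\]
Since $e^w\le1+w+w^2$ for $|w|\le\frac32$ (Lemma~\ref{lem:exp}), it follows that $\E_te^W\le\exp(4vy/r+v/r)$. Together with \eqref{eq:step}, this gives
\[
\log\E_te^{Y_t-Y_{t-1}}\le\frac vr\le\frac v{D_t}=\frac14\Big(1-\frac{D_{t-1}}{D_t}\Big)\le\frac14\log\frac{D_t}{D_{t-1}},
\]
which is the supermartingale property. \qed

\begin{remark}
The explicit dependence on $t$ in Theorem~\ref{thm:main} can be removed. Put $L_t=\log(1/\delta)+\frac14\log(1+4\gamma_t/b^2)$. Since $D_t\le1+4\gamma_t/b^2$, the first inequality in \eqref{eq:event} gives $Y_t\le L_t$. On the same event, therefore,
\[
\|s_t\|_{H_t^{-1}}^2\le8\gamma_tL_t+b^2L_t(L_t+2)\qquad\text{for all }t\ge1 .
\]
\end{remark}

\section{Conclusion and Future Work}

We have derived the tail inequality of \citet{bae} from one elementary supermartingale. The accumulated variance appears in the definition of $Y_t$, so adapting to the observed log-determinant takes no separate argument. Theorem~\ref{thm:main} can be substituted wherever their inequality is used; we have not revisited the rest of their regret analysis. We chose the constant $4$ in \eqref{eq:root} to keep the calculation short. It would be interesting to know how far an equally short argument can lower the leading constant $\sqrt8$.

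\appendix

\section{Related Work}

\textbf{Self-normalized inequalities.} Besides the papers discussed in Section~\ref{sec:main}, \citet{ziemann} and \citet{chugg} obtain Bernstein-type bounds by variational methods. \citet{akhavan} use a spectral truncation and obtain a radius involving the unweighted log-determinant. \citet{mayo} treats a normalized sum as a recursion under predictable contractions, which is the structure recorded in \eqref{eq:basic}, and reduces it to Pinelis' theorem by a dilation. The telescoping estimate \eqref{eq:det} is the standard elliptical potential argument; see \citet[Lemma~11]{abbasi}.

\medskip
\noindent\textbf{Parameter-free potentials.} Avoiding a tuning parameter by placing a Bernstein-shaped function in the exponent is an established idea in online learning. FreeGrad \citep{freegrad}, building on \citet{cutkosky}, uses the potential $V^{-1/2}\exp\big(Z^2/(2V+2Z)\big)$. There $Z$ is the norm of a sum of vectors from the unit ball, and $V$ is one plus the sum of their squared norms. \citet{mhammedi} turns this potential into a supermartingale to derive empirical Bernstein inequalities. Our exponent is the familiar pseudo-Huber function
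\[
Y=\sqrt{Z^2+D^2}-D=\frac{Z^2}{D+\sqrt{Z^2+D^2}},
\]
which has the same shape up to constants. What we add is the use of this function with the predictable variance as its scale, together with the verification in Section~\ref{sec:super}. That verification is short because \eqref{eq:root} involves only the \emph{squared} norm, which can be expanded exactly.

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{ville}]\label{lem:ville}
If $\{\Phi_t\}_{t\ge0}$ is a nonnegative supermartingale with $\Phi_0=1$, then $\mathbb P(\exists t\ge0:\Phi_t\ge1/\delta)\le\delta$ for every $\delta\in(0,1)$.
\end{lemma}

\begin{lemma}\label{lem:exp}
If $|w|\le3/2$, then $e^w\le1+w+w^2$.
\end{lemma}

\begin{proof}
Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $e^w-1-w\le\frac{w^2}2\sum_{j\ge0}(|w|/3)^j\le w^2$.
\end{proof}

\end{document}
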